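\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\Sgn}{Sgn}

\title{Observer-Based Leader-Follower Tracking with an Unknown Input Bound over Switching Networks with Corrupted Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan and Fang showed that double integrators without velocity sensors can asymptotically track a leader whose input rate obeys an unknown bound. Their network is fixed, undirected and truthful, and the leader's neighbors read its input. This paper removes these four requirements and makes the tracking exact after a finite time. The agents are integrator chains of any order $n$, and the leader's input and the followers' disturbances obey an unknown bound. Only positions are measured, and each agent transmits one scalar. The directed network may switch without dwell time, and up to $f_i$ channels into follower $i$ may carry arbitrary values. We assume that the other channels are free of noise and delay, and that the network is strongly $(2f+1)$-robust at almost every instant. Follower $i$ knows only $n$ and $f_i$. If there are $N$ followers and $R\geq1$ bounds the input, disturbances and initial errors, each follower differs from the leader for a total time $O(N^2+N\sqrt R)$, and its gains and input are bounded by a polynomial in $N$ and $R$. These bounds do not depend on the switching or the attack. For piecewise constant networks, no well-posed causal scheme guarantees exact finite-time tracking unless the robustness condition eventually holds at all times.
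\end{abstract}

\section{Introduction}

Many tasks of a multi-agent system (MAS) come down to making a group of followers reproduce the motion of a leader. Most followers never see the leader. They must infer its motion from what their neighbors report, and distributed observers are the usual tool for doing so \citep{hong}. The problem is hardest when the leader is driven by an input that the followers cannot predict.

\citet{yanfang} addressed this case with a distributed observer of the leader's input $u_0$. Their main theorem gives asymptotic tracking for double integrators without velocity sensors whenever $\dot u_0$ is bounded, and the bound need not be known. The follower graph is fixed and undirected, the leader's neighbors read $u_0$, the followers exchange three estimates, and every message is true. A high-order version appears in \citep{yan22}. The work that bears on relaxing these conditions falls into two groups.

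\begin{itemize}
\item {\em Unknown-input leaders on truthful networks.} Sign feedback can reject a bounded leader input \citep{cao,li}. Adaptive gains remove the need to know the bound, including under switching \citep{hua} and under actuator attacks \citep{nema}. Distributed differentiators recover the leader's state in finite time from its position, and \citet{chen} treat directed graphs. The differentiator of \citet{aldana25} has arbitrary order and exchanges one scalar. \citet{aldana26} supplies its Lyapunov theory and gain selection. These last two results assume a fixed undirected graph and a known input bound, and their gains depend on the graph.

\item {\em Networks that carry false data.} Discarding extreme values gives consensus on sufficiently robust graphs \citep{leblanc}, also in finite time \citep{usevitch} and under link faults \citep{tseng}. The idea extends to observers of known linear systems \citep{mitra}, to constant references with tight graph conditions \citep{yuan}, and to moving leaders \citep{rezaee}. The closest result to ours is that of \citet{gong}. They estimate a nonautonomous high-order leader exactly in finite time on time-varying strongly $(2f+1)$-robust digraphs, using a cascade with a stage for each order of the leader's state.
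\end{itemize}

Two obstacles arise when one asks for the benefits of both groups. A gain that grows with disagreement may be driven up by an attacker. Also, when only positions are exchanged, a follower that agrees with mistaken neighbors learns a wrong velocity while seeing no disagreement at all. To our knowledge, no earlier design gives exact tracking over corrupted switching networks from position data alone without knowledge of the input bound.

This paper makes a two-fold contribution. First, we give such a design for integrator chains of every order (Theorem~\ref{thm:main}). It needs a bounded leader input, exact and undelayed uncorrupted channels, and a robustness condition at almost every instant. The total time out of agreement, the gains and the inputs have polynomial bounds that hold for all admissible switching signals and attacks. The key step is to slow an observer's derivative estimates as its gain rises. Without corruption, the graph condition says only that the leader reaches every follower, and we obtain a strengthening of the theorem of Yan and Fang (Corollary~\ref{cor:yf}). Second, for piecewise constant networks, we show that no well-posed causal scheme can do without the graph condition, apart from an initial time interval (Theorem~\ref{thm:nec}).

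Section~\ref{sec:not} fixes the notation and the network model. Section~\ref{sec:first} treats first-order agents and proves two lemmas used throughout. Section~\ref{sec:high} treats higher orders and necessity. Section~\ref{sec:ex} works through examples, and Section~\ref{sec:con} concludes.

\section{Notation}\label{sec:not}

We write $[a]_+=\max(a,0)$ and $\lfloor a\rceil^{\gamma}=|a|^\gamma\operatorname{sgn}a$ for $\gamma>0$. The set $\Sgn(a)$ is $\{\operatorname{sgn}a\}$ if $a\ne0$ and $[-1,1]$ if $a=0$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue measure of a set of times. We often use that a locally absolutely continuous function has zero derivative almost everywhere (a.e.) on each of its level sets.

The leader is agent $0$, and the followers form $\mathcal V=\{1,\dots,N\}$. There are finitely many directed \emph{channels}, each from an agent to a follower. Parallel channels are allowed, for instance redundant sensors pointed at the leader. Agent $j$ transmits a scalar $z_j$. At each time a channel is \emph{off}, \emph{intact} or \emph{corrupted}. An intact channel delivers its sender's current value, and a corrupted one delivers any real number. The statuses and the false values are arbitrary measurable functions of time. This covers an attacker who reacts to the state, since along a run such an attacker produces functions of time. A follower sees only the list of delivered values.

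Given positive integers $r=(r_1,\dots,r_N)$, a set of channels is \emph{strongly $r$-robust} if every nonempty $S\subseteq\mathcal V$ contains a follower $i$ that receives at least $r_i$ of these channels from agents outside $S$. This is the notion of \citet{mitra}, with parallel channels and individual thresholds. For nonnegative integers $f=(f_1,\dots,f_N)$, the expressions $f+1$ and $2f+1$ are read componentwise.

\begin{lemma}\label{lem:graph}
A set of channels is strongly $1$-robust if and only if it contains a directed path from the leader to every follower. A strongly $(2f+1)$-robust set remains strongly $(f+1)$-robust when at most $f_i$ channels into each follower $i$ are deleted.
\end{lemma}

\begin{pf}
A path from the leader to a member of $S$ contains a channel that enters $S$. Conversely, no channel enters the set of unreachable followers from outside, so robustness forces this set to be empty. The second claim follows from $(2f_i+1)-f_i=f_i+1$.
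\end{pf}

Each follower divides $[0,\infty)$ into consecutive half-open \emph{periods} of length one. Its first period may be shorter, so the clocks need not be aligned. An interval of length $\lambda$ meets at most $\lambda+2$ periods of a given follower.

Our closed loops are differential inclusions whose parameters change only at the ends of periods. Their right-hand sides are measurable in time, upper semicontinuous in the state, of at most linear growth, and have nonempty compact convex values. Solutions therefore exist and extend to $[0,\infty)$ \citep{filippov}. Every convergence result below holds for all solutions.

\section{First-order Leader-follower Tracking}\label{sec:first}

This section introduces the disagreement signal and the gain adaptation in the simplest setting.

\subsection{Problem Formulation and Proposed Algorithm}

Consider the scalar agents
\begin{align}\label{eq:first}
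\dot x_0=u_0,\qquad \dot x_i=u_i+\delta_i,\quad i\in\mathcal V,
\end{align}
where $\delta_i$ is an unknown disturbance. The leader transmits $z_0=x_0$. We want $x_i(t)=x_0(t)$ for all large $t$. The following assumptions are used for agents of every order.

\begin{assumption}\label{as:input}
The signals $u_0$ and $\delta_i$ are measurable, and $|u_0|+|\delta_i|\le w$ a.e.\ for all $i\in\mathcal V$, where the constant $w$ is unknown.
\end{assumption}

\begin{assumption}\label{as:net}
At almost every time, at most $f_i$ channels into each follower $i$ are corrupted, and the intact channels are strongly $(f+1)$-robust. Follower $i$ knows $f_i$.
\end{assumption}

By Lemma~\ref{lem:graph}, the robustness requirement is met whenever the channels that are on are strongly $(2f+1)$-robust. The attacker may change its targets at any time. A Byzantine follower is covered by removing it from $\mathcal V$ and regarding its outgoing channels as corrupted.

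Let $\overline y_i$ be the $(f_i+1)$-th largest and $\underline y_i$ the $(f_i+1)$-th smallest value delivered to follower $i$, counted with multiplicity. Its disagreement is
\begin{align}\label{eq:s}
s_i=[\overline y_i-z_i]_+-[z_i-\underline y_i]_+,
\end{align}
with $s_i=0$ if at most $f_i$ values are delivered. A period of follower $i$ is \emph{active} if $s_i\neq0$ on a subset of positive measure. The follower keeps a counter $\ell_i$ and a gain $h_i$:
\begin{align}\label{eq:counter}
\ell_i(0)=1,\qquad \ell_i\leftarrow\ell_i+1\ \text{ at the end of each active period},\qquad h_i=\ell_i^2 .
\end{align}
Thus the gain rises when $\int|s_i|\,dt$ has grown. This is a stepwise form of the adaptation in \citep{li,yanfang}. Raising a gain in steps until a test is passed goes back at least to \citet{fu}. A first-order follower uses
\begin{align}\label{eq:ctrl1}
z_i=x_i,\qquad u_i=h_i\sigma_i,\qquad \sigma_i\in\Sgn(s_i),
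\end{align}
which involves only relative positions.

\subsection{Convergence Analysis}

In the next two lemmas, $z_0=x_0$ and $z_1,\dots,z_N$ are any locally absolutely continuous signals on $[0,\infty)$. Define
\[
e_i=z_i-x_0,\qquad E=\max_{i\in\mathcal V}|e_i|,\qquad \Omega=\{t\ge0:E(t)>0\}.
\]
The first lemma adapts the extremal-agent argument of \citet{usevitch}.

\begin{lemma}\label{lem:ext}
Under Assumption~\ref{as:net}, $|s_i|\le2E$ a.e.\ for each $i$. For almost every $t\in\Omega$ there are $i\in\mathcal V$ and $\theta\in\{-1,1\}$ such that $\theta s_i(t)<0$ and $\dot E(t)=\theta\dot e_i(t)$.
\end{lemma}

\begin{pf}
Fix $t>0$ at which the conditions of Assumption~\ref{as:net} hold and $E,e_1,\dots,e_N$ are differentiable. Intact values lie in $[x_0-E,x_0+E]$, and any $f_i+1$ values delivered to $i$ include an intact one. Hence $\overline y_i\le x_0+E$ and $\underline y_i\ge x_0-E$ whenever these numbers are defined. Both brackets in \eqref{eq:s} then lie in $[0,2E]$, which gives $|s_i|\le 2E$.

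Suppose $E(t)>0$, and choose $\theta$ so that $S=\{j\in\mathcal V:\theta e_j(t)=E(t)\}$ is nonempty. By symmetry take $\theta=1$. Some $i\in S$ has $f_i+1$ intact channels from outside $S$. Their values are strictly below $z_i=x_0+E$, so $\underline y_i<z_i$. Since $\overline y_i\le z_i$, we get $s_i<0$. Finally, the nonnegative function $E-e_i$ vanishes at $t$, so its derivative is zero there.
\end{pf}

The next lemma turns a bound on the drift into a bound on the duration of disagreement. It does not require the followers' gains to be comparable.

\begin{lemma}\label{lem:count}
Let Assumption~\ref{as:net} hold. Let $n,K\ge1$ be integers, $H=K^2$ and $t_1\in(0,\infty]$. Suppose that $\dot e_i=g_i+h_i^n\sigma_i$, with $\sigma_i\in\Sgn(s_i)$ and $h_i$ given by \eqref{eq:counter}, and that
\begin{align}\label{eq:drift}
E(0)\le\tfrac12H^n,\qquad |g_i|\le\tfrac12\max(h_i,H)^n\quad\text{a.e.\ on }[0,t_1),\ i\in\mathcal V.
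\end{align}
Then $|\Omega\cap[0,t_1)|\le2NK-1$. If $t_1=\infty$, then in addition:
\begin{itemize}
\item[(a)] $E\le NKH^n$ at all times;
\item[(b)] $\Omega$ is covered by at most $NK$ intervals of total length at most $2NK-1$;
\item[(c)] at most $4NK-1$ periods of each follower meet $\Omega$, and $\ell_i\le4NK$ at all times.
\end{itemize}
\end{lemma}

\begin{pf}
Call a period of follower $i$ \emph{low} if it is active and $\ell_i<K$ during it. Each follower has at most $K-1$ low periods. Let $\mathcal W$ be the union of the low periods of all followers, so that $|\mathcal W|\le N(K-1)$.

For almost every $t\in\Omega\cap[0,t_1)$, the follower $i$ given by Lemma~\ref{lem:ext} has $\theta\sigma_i=-1$. Therefore
\[
\dot E\le-h_i^n+\tfrac12\max(h_i,H)^n\le\tfrac12H^n .
\]
Since $s_i(t)\neq0$, the current period of this follower is active, except for a null set of times. If also $t\notin\mathcal W$, then $h_i\ge H$ and $\dot E\le-\frac12H^n$. Outside $\Omega$ we have $\dot E=0$ a.e. Integration gives, for $t<t_1$,
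\[
0\le E(t)\le\tfrac12H^n\bigl(1+|\mathcal W|-|(\Omega\setminus\mathcal W)\cap[0,t]|\bigr).
\]
It follows that $|(\Omega\cup\mathcal W)\cap[0,t_1)|\le2|\mathcal W|+1\le2NK-1$.

Now let $t_1=\infty$. The last display gives (a). A component of $\Omega$ that does not contain $0$ starts at a zero of $E$. It must meet $\mathcal W$, because otherwise $E$ would decrease on it. So each component of $\Omega\cup\mathcal W$ contains $0$ or a low period. There are at most $N(K-1)+1\le NK$ such components, which proves (b). Together they meet at most $(2NK-1)+2NK$ periods of any follower. Every active period meets $\Omega$ because $|s_i|\le2E$, and (c) follows.
\end{pf}

\begin{theorem}\label{thm:first}
Let Assumptions~\ref{as:input} and~\ref{as:net} hold, and apply \eqref{eq:s}--\eqref{eq:ctrl1} to \eqref{eq:first}. Put $R=\max(1,w,E(0))$ and $K=\lceil\sqrt{2R}\,\rceil$. Then $x_1=\dots=x_N=x_0$ outside at most $NK$ intervals of total length less than $2NK$, and in particular for all large $t$. Moreover, $|u_i|\le(4NK)^2$.
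\end{theorem}

\begin{pf}
Apply Lemma~\ref{lem:count} with $n=1$, $g_i=\delta_i-u_0$ and $t_1=\infty$. Condition \eqref{eq:drift} holds because $R\le K^2/2$.
\end{pf}

\begin{remark}\label{rem:last}
The theorem bounds the total duration of disagreement. The last instant of disagreement is finite but has no bound in terms of $N$ and $R$. Indeed, the agents may start together and rest for as long as we like with all gains equal to one, after which the leader may move faster than one.\hfill$\bullet$
\end{remark}

\section{Second- and Higher-order Leader-follower Tracking}\label{sec:high}

We now let $n\ge2$ and consider
\begin{align}\label{eq:high}
x_0^{(n)}=u_0,\qquad x_i^{(n)}=u_i+\delta_i,\quad i\in\mathcal V.
\end{align}
Each agent measures its own position in a common frame and nothing else. The leader still transmits only $z_0=x_0$. Its velocity may be unbounded, so a bounded sign term alone can no longer keep up with it.

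\subsection{Proposed Algorithm}

The design has two parts. A distributed observer reproduces $x_0$ at each follower, and a local controller steers the follower onto this copy.

We first define the observer's coefficients. For $\xi\in\mathbb R^{n-1}$ and $\tau\geq0$ put
\[
p_\xi(\tau)=\sum_{j=1}^{n-1}\xi_j\frac{(-\tau)^{j-1}}{(j-1)!},\qquad \omega(\tau)=(1+\tau)^{-(2n-2)} .
\]
Since $p_\xi^2\omega=O(\tau^{-2})$, the formula $\xi^\top P\xi=\int_0^\infty p_\xi^2\,\omega\,d\tau$ defines a symmetric positive definite matrix $P$. Let $b_1,\dots,b_{n-1}$ be the standard basis of $\mathbb R^{n-1}$, and set
\[
c_0=1,\qquad c=(c_1,\dots,c_{n-1})^\top=P^{-1}b_1 .
\]
Follower $i$ transmits $z_i=z_{i,0}$ and runs
\begin{align}\label{eq:obs}
\dot z_{i,j}=z_{i,j+1}+c_jh_i^{\,n-j}\sigma_i,\quad j=0,\dots,n-1,\qquad \sigma_i\in\Sgn(s_i).
\end{align}
Here $z_{i,n}=0$, and $s_i$ and $h_i$ are given by \eqref{eq:s} and \eqref{eq:counter}.

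The powers of $h_i$ make the derivative estimates evolve on the time scale $h_i$. A disagreement much shorter than $h_i$ therefore has little effect on them, relative to the sign term. Reaching the gain $K^2$ costs the network only about $NK$ units of time, which is much less than $K^2$ once $K$ is large compared with $N$.

The local controller is built on the normalized loop
\begin{subequations}\label{eq:loop}
\begin{align}
&\dot\eta_j=\eta_{j+1}\quad(0\le j\le n-2),\qquad \dot\eta_{n-1}\in\Phi(\chi)+d,\qquad y=\eta_0+\nu,\\
&\dot\chi_j=\chi_{j+1}-\lambda_j\lfloor\chi_0-y\rceil^{\frac{n-1-j}{n}}\quad(0\le j\le n-2),\qquad
\dot\chi_{n-1}\in-\lambda_{n-1}\Sgn(\chi_0-y),\label{eq:diff}
\end{align}
\end{subequations}
where $d$ is a measurable disturbance and $\nu$ a measurable output error. Write $X=(\eta,\chi)$ and
\[
\|X\|_*=\max_{0\le j\le n-1}\max(|\eta_j|,|\chi_j|)^{1/(n-j)} .
\]
We use the following known result on output-feedback sliding-mode control.

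\begin{lemma}[\citealp{levant03,levant05}]\label{lem:levant}
For each $n\geq2$ there are constants $\lambda_0,\dots,\lambda_{n-1},t_*>0$ and a bounded upper semicontinuous map $\Phi$, whose values are nonempty compact intervals, with the following properties. First, $\Phi(\kappa^n\chi_0,\kappa^{n-1}\chi_1,\dots,\kappa\chi_{n-1})=\Phi(\chi)$ for all $\kappa>0$. Second, every solution of \eqref{eq:loop} with $|d|\le1$, $\nu=0$ and $\|X(0)\|_*\le1$ vanishes for $t\ge t_*$.
\end{lemma}

Fix one such choice for each $n$. The next lemma is a standard consequence of homogeneity \citep{levant05}. We prove it in the form needed here.

\begin{lemma}\label{lem:iss}
There is $\Gamma\ge1$ such that every solution of \eqref{eq:loop} with $|d|\le1$ satisfies the following.
\begin{itemize}
\item[(a)] If $\nu=0$, then $X(t)=0$ for $t\ge\Gamma\|X(0)\|_*$.
\item[(b)] If $|\nu|\le1$, then $\|X(t)\|_*\le\Gamma\max(\|X(0)\|_*,1)$ for all $t$, and $\|X(t)\|_*\le\Gamma$ for $t\ge\Gamma\|X(0)\|_*$.
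\end{itemize}
\end{lemma}

\begin{pf}
For $\varrho>0$, the functions $\varrho^{j-n}\eta_j(\varrho t)$ and $\varrho^{j-n}\chi_j(\varrho t)$ solve \eqref{eq:loop} with disturbance $d(\varrho t)$ and output error $\varrho^{-n}\nu(\varrho t)$. This gives (a) for any $\Gamma\ge t_*$.

By linear growth, the solutions with $\|X(0)\|_*\le1$ and $|\nu|\le1$ are uniformly Lipschitz on $[0,t_*]$ and satisfy $\|X\|_*\le B_0$ there, for some $B_0\ge1$. We claim that for some $\varepsilon\in(0,1]$, those with $|\nu|\le\varepsilon^n$ have $\|X(t_*)\|_*\le\frac12$. Otherwise a sequence of counterexamples with $\sup|\nu|\to0$ has a uniformly convergent subsequence. The right-hand side is upper semicontinuous in $(X,\nu)$ with compact convex values, so the limit is a solution with $\nu=0$ \citep[\S7]{filippov}. It does not vanish at $t_*$, contrary to Lemma~\ref{lem:levant}.

By scaling, if $|\nu|\le1$, $\varrho\ge1/\varepsilon$ and $\|X(0)\|_*\le\varrho$, then $\|X\|_*\le B_0\varrho$ on $[0,t_*\varrho]$ and $\|X(t_*\varrho)\|_*\le\varrho/2$. Apply this successively with $\varrho=\max(2^{-k}\|X(0)\|_*,1/\varepsilon)$ for $k=0,1,\dots$. The steps with $\varrho>1/\varepsilon$ take total time at most $2t_*\|X(0)\|_*$. Thus $\Gamma=\max(B_0/\varepsilon,2t_*)$ works.
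\end{pf}

Fix an integer $q\ge2n+1$ with $2^{q/n}\ge\Gamma$. A period of follower $i$ \emph{fails} if $x_i\ne z_i$ at some instant of it. A second counter $k_i$ starts at one and increases by one at the end of each failed period. The follower applies
\begin{align}\label{eq:ctrl}
u_i\in L_i\Phi(\chi_i),\qquad L_i=2^{\,q\lfloor\log_2k_i\rfloor}.
\end{align}
Here $\chi_i\in\mathbb R^n$ obeys \eqref{eq:diff} with $y=(x_i-z_i)/L_i$. It starts at zero and is reset to zero whenever $L_i$ changes. Apart from $f_i$, all design constants depend only on $n$.

\subsection{Convergence Analysis}

Below, $C,C_1,C_2,C_3\ge1$ depend only on $n$ and the design constants just fixed, and $C$ may change from line to line. Define $e_{i,j}=z_{i,j}-x_0^{(j)}$, so that $e_{i,0}=e_i$ and $e_{i,n}=-u_0$. Then
\begin{align}\label{eq:err}
\dot e_{i,j}=e_{i,j+1}+c_jh_i^{\,n-j}\sigma_i,\qquad j=0,\dots,n-1 .
\end{align}
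Let $R$ be the largest of $1$, $w$, and the numbers $|e_{i,j}(0)|$ and $|x_i^{(j)}(0)-x_0^{(j)}(0)|$ for $i\in\mathcal V$ and $0\le j\le n-1$.

Let $J$ be the shift $J\xi=(\xi_2,\dots,\xi_{n-1},0)^\top$, and put $A=J-cb_1^\top$ and $D=\operatorname{diag}(n-1,\dots,1)$. We need one quadratic form that decreases both along $A$ and under an increase of the gain. Such pairs of inequalities are familiar from dynamic high-gain design \citep{praly}, and gains obtained from weighted Gramians are also classical \citep[see, e.g.,][]{zhou}. The weight $\omega$ is chosen to suit the present $D$.

\begin{lemma}\label{lem:P}
The matrix $A^\top P+PA$ is negative definite, and $DP+PD$ is positive definite.
\end{lemma}

\begin{pf}
Let $\xi\neq0$ and $p=p_\xi$. Then $p(0)=\xi_1$, $p_{J\xi}=-p'$ and $p_{D\xi}=(n-1)p-\tau p'$. We integrate by parts, noting that $\tau p^2\omega\to0$ at infinity. Since $Pc=b_1$ and $\omega'<0$,
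\begin{align*}
2\xi^\top PA\xi&=-\int_0^\infty(p^2)'\omega\,d\tau-2\xi_1^2=-\xi_1^2+\int_0^\infty p^2\omega'\,d\tau<0,\\
2\xi^\top PD\xi&=\int_0^\infty p^2\bigl[(2n-2)\omega+(\tau\omega)'\bigr]d\tau
=\int_0^\infty p^2\omega\Bigl(1+\frac{2n-2}{1+\tau}\Bigr)d\tau>0 .
\end{align*}
These are the two claims.
\end{pf}

The next lemma is the central estimate. It bounds the velocity error in terms of the duration of disagreement, however large or scattered that disagreement is.

\begin{lemma}\label{lem:vel}
Let Assumption~\ref{as:input} hold. There is $C_1$ such that, if $T\ge R$ and $|\Omega\cap[0,t_1)|\le T/2$, then
\[
|e_{i,1}(t)|\le C_1T\max(h_i(t),T)^{n-1}\qquad\text{for all }t\in[0,t_1),\ i\in\mathcal V .
\]
\end{lemma}

\begin{pf}
Fix $i$ and write $h=h_i$ and $\sigma=\sigma_i$. Outside $\Omega$ we have $e_{i,0}=0$, so $\dot e_{i,0}=0$ a.e.\ there. By \eqref{eq:err},
\begin{align}\label{eq:slide}
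e_{i,1}+h^n\sigma=0\qquad\text{a.e.\ outside }\Omega .
\end{align}
Let $t_0\in(0,\infty]$ be the first time at which $h>T$.

\emph{Step 1: $t\le t_0$ and $t<t_1$.} We show that
\begin{align}\label{eq:low}
|e_{i,j}(t)|\le CT^{n+1-j},\qquad j=1,\dots,n-1 .
\end{align}
Put $a=\max(0,t-T)$ and $\zeta_j(\tau)=e_{i,j}(a+T\tau)/T^{n+1-j}$ for $0\le\tau\le(t-a)/T\le1$. Then $\zeta'=J\zeta+\rho$, where $\rho_j=c_j(h/T)^{n-j}\sigma$, with the additional term $-u_0/T$ when $j=n-1$. Since $h\le T$ and $w\le T$, we have $|\rho|\le C$ a.e. Hence
\begin{align}\label{eq:taylor}
|\zeta(\tau)-\exp(J\tau)\zeta(0)|\le C ,
\end{align}
and it suffices to prove $|\zeta(0)|\le C$. If $a=0$, this follows from $T\geq R\geq1$.

If $a>0$, then $\tau$ ranges over $[0,1]$. By \eqref{eq:slide}, $|\zeta_1|\le1$ on a subset of $[0,1]$ of measure at least $\frac12$. By \eqref{eq:taylor}, the polynomial $\sum_{j=1}^{n-1}\zeta_j(0)\tau^{j-1}/(j-1)!$ is bounded in modulus by $C$ on this subset. The subset contains $n-1$ points at mutual distances at least $1/(4n)$. Indeed, they can be chosen one at a time, since $n-2$ intervals of length $1/(2n)$ cannot cover it. Lagrange interpolation at these points bounds the coefficients of the polynomial by $C$. This proves \eqref{eq:low}.

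\emph{Step 2: $t_0\le t<t_1$.} Put $\xi_j=e_{i,j}/h^{n-j}$ for $1\le j\le n-1$, and $W=(\xi^\top P\xi)^{1/2}$. By \eqref{eq:low} and $h(t_0)>T$, we have $W(t_0)\le CT$. Between updates of $h$, equation \eqref{eq:err} reads
\[
\dot\xi=\frac1h\bigl(A\xi-b_{n-1}u_0\bigr)+c\Bigl(\sigma+\frac{\xi_1}h\Bigr).
\]
By \eqref{eq:slide}, the last term vanishes a.e.\ outside $\Omega$. Inside $\Omega$ its norm is at most $|c|(1+|\xi|/T)$. Lemma~\ref{lem:P} therefore gives $\alpha,\beta>0$, depending only on $n$, such that a.e.\ where $W>0$,
\[
\dot W\le\frac{-\alpha W+\beta T}{h}+\beta\,\mathbf 1_\Omega\,\frac{T+W}{T}.
\]
Here $\mathbf 1_\Omega$ is the indicator function of $\Omega$. Set $Y=T+\max(W,\beta T/\alpha)$. Where $W>\beta T/\alpha$, the first term above is negative. Elsewhere $\dot Y=0$ a.e. Thus $\dot Y\le(\beta/T)\mathbf 1_\Omega Y$ a.e.\ between updates.

An update from $h^-$ to $h^+$ replaces $\xi$ by $\exp(-\gamma D)\xi$, where $\gamma=\ln(h^+/h^-)>0$. Since $DP+PD$ is positive definite, this increases neither $W$ nor $Y$. Gr\"onwall's inequality now gives $Y(t)\le\exp(\beta/2)Y(t_0)\le CT$. Consequently $|e_{i,1}|=h^{n-1}|\xi_1|\le CTh^{n-1}$. Together with \eqref{eq:low} for $j=1$, this proves the lemma.
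\end{pf}

Lemmas~\ref{lem:count} and~\ref{lem:vel} each supply the hypothesis of the other. A continuity argument joins them.

\begin{lemma}\label{lem:obs}
Let Assumptions~\ref{as:input} and~\ref{as:net} hold, and put $K=\lceil8C_1N+\sqrt{2C_1R}\,\rceil$ and $H=K^2$. Then the observer \eqref{eq:obs} satisfies conclusions (a)--(c) of Lemma~\ref{lem:count}.
\end{lemma}

\begin{pf}
Let $T=\max(4NK,R)$. The choice of $K$ gives $H\ge2C_1T$, and in particular $E(0)\le R\le\frac12H^n$. Define
\[
t_1=\sup\{t:|\Omega\cap[0,t]|\le2NK\}>0 .
\]
Since $2NK\le T/2$, Lemma~\ref{lem:vel} gives $|e_{i,1}|\le\frac12\max(h_i,H)^n$ on $[0,t_1)$. So \eqref{eq:drift} holds with $g_i=e_{i,1}$, and Lemma~\ref{lem:count} gives $|\Omega\cap[0,t_1)|\le2NK-1$. If $t_1$ were finite, this measure would equal $2NK$ by continuity. Hence $t_1=\infty$, and (a)--(c) apply.
\end{pf}

We can now state the main result.

\begin{theorem}\label{thm:main}
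Let $n\geq 2$, and let Assumptions~\ref{as:input} and~\ref{as:net} hold. Apply the observer \eqref{eq:s}, \eqref{eq:counter}, \eqref{eq:obs} and the controller \eqref{eq:ctrl} to the agents \eqref{eq:high}. Put $M=N^2+N\sqrt R$. Then every follower $i$ satisfies
\begin{align}\label{eq:goal}
x_i^{(j)}(t)=x_0^{(j)}(t),\qquad j=0,\dots,n-1,
\end{align}
outside at most $CM$ of its periods, and in particular for all large $t$. At all times,
\[
h_i\le CM^2,\qquad L_i\le CM^q,\qquad |u_i|\le CM^q .
\]
The constants $C$ and $q$ depend only on $n$ and the design constants fixed for that $n$. They do not depend on the network, its switching, or the corrupted values.
\end{theorem}

\begin{pf}
Take $K$ and $H$ from Lemma~\ref{lem:obs}. Then $NK\le CM$ and $h_i\le(4NK)^2$. Fix a follower $i$. Call one of its periods \emph{clean} if it neither fails nor meets $\Omega$. On a clean period $x_i=z_i=x_0$, so \eqref{eq:goal} holds on its closure. Fewer than $4NK$ periods meet $\Omega$, we have $L_i\le k_i^q$, and $\Phi$ is bounded. It therefore suffices to show that $k_i\le CNK$ at all times.

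Let \emph{stage $m$} be the time interval on which $\lfloor\log_2k_i\rfloor=m$. It begins after $2^m-1$ failed periods and ends only after $2^m$ more. Within a stage, put
\[
\eta_j=\frac{x_i^{(j)}-x_0^{(j)}}{L_i},\qquad d=\frac{\delta_i-u_0}{L_i},\qquad \nu=-\frac{e_i}{L_i}.
\]
Then $X=(\eta,\chi_i)$ solves \eqref{eq:loop}. Let $m_0$ be the least integer with $2^{m_0}\ge NK$. We may assume that stage $m_0$ is reached, since otherwise $k_i<2NK$. From then on,
\[
L_i\ge(NK)^{2n+1}\ge NKH^n\ge\max\bigl(R,\sup\nolimits_t E(t)\bigr)
\]
by Lemma~\ref{lem:obs}. So $|d|\le1$ and $|\nu|\le1$, and Lemma~\ref{lem:iss} applies within every stage $m\ge m_0$.

We first bound $X$ at the start $t^{(m)}$ of each such stage. At most $2^{m_0}+4NK\le6NK$ periods before $t^{(m_0)}$ are not clean. Let $a$ be the end of the last clean period before $t^{(m_0)}$, or $a=0$ if there is none. Then $t^{(m_0)}-a\le6NK$, and $|x_i^{(j)}(a)-x_0^{(j)}(a)|\le R$ for $j<n$. On $[a,t^{(m_0)}]$ the $n$-th derivative of $x_i-x_0$ is bounded by $C2^{qm_0}$. Since $R\le 2^{qm_0}$, Taylor's formula gives $|\eta_j(t^{(m_0)})|\le C(NK)^{n-j}$. The state $\chi_i$ has just been reset, so
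\[
\|X(t^{(m_0)})\|_*\le B:=C_2NK .
\]
If a stage $m\ge m_0$ starts with $\|X\|_*\le B$, then $\|X\|_*\le\Gamma B$ throughout it by Lemma~\ref{lem:iss}(b). At its end, $\eta$ is divided by $2^q$ and $\chi_i$ is reset. This multiplies $\|X\|_*$ by at most $2^{-q/n}\le1/\Gamma$. By induction, every stage $m\ge m_0$ that is reached starts with $\|X\|_*\le B$.

We next count the failed periods in such a stage. By Lemma~\ref{lem:iss}(b), $\|X\|_*\le\Gamma$ from time $t^{(m)}+\Gamma B$ until the stage ends. Let $t\ge t^{(m)}+\Gamma B+\Gamma^2$ belong to the stage, and suppose that $[t-\Gamma^2,t]$ avoids $\Omega$. Then $\nu=0$ on this interval, so $X(t)=0$ by Lemma~\ref{lem:iss}(a). Hence $x_i(t)=x_0(t)=z_i(t)$. By Lemma~\ref{lem:obs}, the other times of the stage are covered by $NK+1$ intervals of total length at most
\[
\Gamma B+\Gamma^2+(2+\Gamma^2)NK .
\]
So the stage contains at most $C_3NK$ failed periods, with $C_3$ independent of $m$. The first stage with $m\ge m_0$ and $2^m>C_3NK$, if it is reached, therefore never ends. Thus $k_i\le4C_3NK$ at all times.
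\end{pf}

\citet{yanfang} bound $\dot u_0$ and allow $u_0$ itself to grow. Adding one integrator covers this case.

\begin{corollary}\label{cor:yf}
Let $\dot x_i=v_i$ and $\dot v_i=u_i$ for $i=0,\dots,N$, where $u_0$ is Lipschitz with an unknown constant, and let Assumption~\ref{as:net} hold. Let each follower generate $\dot u_i$ by the algorithm of Theorem~\ref{thm:main} with $n=3$. Then the gains are bounded, each $u_i$ is Lipschitz, and
\[
x_i(t)=x_0(t),\qquad v_i(t)=v_0(t),\qquad u_i(t)=u_0(t)\qquad\text{for all large }t .
\]
With $f=0$ and no corruption, this holds on every measurably switching directed network in which the leader reaches all followers at almost every time.
\end{corollary}

\begin{pf}
The agents satisfy $x_i^{(3)}=\dot u_i$, and $\dot u_0$ is bounded. Apply Theorem~\ref{thm:main}, and use Lemma~\ref{lem:graph} for the last statement.
\end{pf}

\begin{remark}
Corollary~\ref{cor:yf} covers every leader and graph admitted by the second-order theorem of \citet{yanfang}. It gives exact in place of asymptotic tracking and exchanges one scalar in place of three. Each follower's input also becomes an exact estimate of $u_0$, although no follower reads $u_0$. The same device with $n=2$ covers their first-order theorem. Compared with \citep{aldana25,aldana26}, Theorem~\ref{thm:main} keeps the single exchanged scalar, allows directed, switching and corrupted channels, and needs neither the input bound nor graph-dependent gains. Compared with the cascade of \citet{gong}, it runs a single agreement process on the position alone and finds its own gains.\hfill$\bullet$
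\end{remark}

\subsection{Necessity of the Network Condition}

Let $\mathcal C(t)$ be the set of channels that are on at time $t$. In this subsection $\mathcal C$ is right-continuous, with finitely many switches in each bounded interval. An attack is \emph{admissible} if it corrupts at most $f_i$ channels into each follower $i$ at every time.

A \emph{scheme} gives each agent a causal, possibly set-valued rule. The rule produces the agent's outgoing messages, and a follower's input, from the agent's own trajectory and incoming messages. Messages may be of any type, and the rules may depend on $\mathcal C(\cdot)$, $w$ and the initial states. A trajectory obeys a rule if it does so on every bounded time interval.

We call a scheme \emph{well posed} if it has the following existence property. Take a run up to a time $a\geq0$, and duplicate any set of agents together with their histories. From time $a$ on, feed each channel from one copy of its sender. Then, for any smooth bounded leader inputs, the resulting system has a solution on $[a,\infty)$. The algorithms above are well posed by the existence theorem quoted in Section~\ref{sec:not}. The next proof uses the duplication argument of \citet{fischer}.

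\begin{theorem}\label{thm:nec}
Fix $n\ge1$, $w>0$, the initial states and a piecewise constant $\mathcal C$ as above, and let $\delta_i=0$. The following are equivalent.
\begin{itemize}
\item[(i)] Some well-posed scheme gives $x_1(t)=\dots=x_N(t)=x_0(t)$ for all large $t$, in every run with an admissible attack and a smooth input satisfying $|u_0|\le w$.
\item[(ii)] $\mathcal C(t)$ is strongly $(2f+1)$-robust for all large $t$.
\end{itemize}
If $\mathcal C$ is constant and not strongly $(2f+1)$-robust, then every well-posed scheme has such a run in which a tracking error is unbounded.
\end{theorem}

\begin{pf}
If (ii) holds, start the algorithm of Theorem~\ref{thm:first} or~\ref{thm:main} at a time after which $\mathcal C$ is always robust. Lemma~\ref{lem:graph} gives Assumption~\ref{as:net}, and (i) follows.

If (ii) fails, there are arbitrarily late intervals $[a,b)$ on which $\mathcal C$ is constant and not robust. Consider one of them and any run up to time $a$. There is a nonempty $S\subseteq\mathcal V$ in which each $i$ receives at most $2f_i$ channels from outside $S$. Split these channels into sets $\mathcal A_i$ and $\mathcal B_i$, each of size at most $f_i$.

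Keep one copy of $S$, and make two copies, A and B, of all other agents, including the leader. Channels among the duplicated agents stay within their copy, and messages from $S$ go to both copies. Feed $\mathcal A_i$ from copy A and $\mathcal B_i$ from copy B. Give leader A the input zero. Give leader B a nonzero smooth input with values in $[0,w]$ and compact support in $(a,b)$. Take a solution of this system up to time $b$.

Together with $S$, copy A is a run of the original network in which the channels $\mathcal B_i$ are corrupted. Likewise, $S$ and copy B form a run in which the channels $\mathcal A_i$ are corrupted. Both attacks are admissible. The followers in $S$ have the same positions at time $b$ in the two runs, but the leaders do not. So one of the runs has a nonzero tracking error at time $b$. Continue that run, with zero leader input and no attack, to a later such interval, and repeat along a sequence of intervals tending to infinity. The resulting run has a smooth leader input and nonzero errors at arbitrarily late times. Hence (i) fails.

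For constant $\mathcal C$, use the construction once on $[0,\infty)$, with leader inputs $0$ and $w$. The two leaders are then $wt^n/n!$ apart, so the error is unbounded in at least one run.
\end{pf}

\section{Worked Examples}\label{sec:ex}

The following examples are computed by hand.

We first trace the adaptation for one first-order follower with $f_1=1$ and three channels from the leader. Two delivered values equal $x_0$, so $s_1=x_0-x_1$ whatever the third is. Let $x_1(0)=x_0(0)$, $u_0=5$ and $\delta_1=0$, with periods starting at the integers. The gains in the first three periods are $1$, $4$ and $9$, and the lag $x_0-x_1$ at times $1$, $2$ and $3$ is $4$, $5$ and $1$. With gain $16$, the lag vanishes at time $3+\frac1{11}$. The fourth period is the last active one, and the gain stays at $25$ from time $4$ on.

For the double integrators of Corollary~\ref{cor:yf} we have $n=3$, and
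\[
P=\frac16\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad c=\begin{bmatrix}4\\2\end{bmatrix}.
\]
On every network, the observer is therefore
\[
\dot z_{i,0}=z_{i,1}+h_i^3\sigma_i,\qquad \dot z_{i,1}=z_{i,2}+4h_i^2\sigma_i,\qquad \dot z_{i,2}=2h_i\sigma_i .
\]

Finally, consider the network simulated by \citet{yanfang}, a ring of five followers in which only follower $1$ hears the leader. Without corruption, Corollary~\ref{cor:yf} applies even if the ring is one-way and reverses its direction at arbitrary times. With all $f_i=1$, the set $S=\mathcal V$ violates the robustness condition, so no well-posed scheme can guarantee bounded errors on the fixed ring. A network that does tolerate $f_i=1$ is obtained by giving follower $i$ one channel from each of the agents $i-1$, $i-2$ and $i-3$, where every nonpositive index means the leader. The lowest-numbered member of any $S$ then has three channels from outside $S$. Further channels may be added, and the followers may exchange roles at arbitrary times, without affecting the bounds of Theorem~\ref{thm:main}.

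\section{Conclusion}\label{sec:con}

We have shown that integrator chains can track a leader exactly after a finite time, using position measurements and one transmitted scalar, when the leader's input obeys an unknown bound. The network may switch arbitrarily and carry locally bounded corruption, provided that its intact part is strongly $(f+1)$-robust at almost every instant. The time spent out of agreement and the final gains have polynomial bounds that no admissible attack can exceed. For piecewise constant networks, eventual strong $(2f+1)$-robustness is necessary and sufficient among well-posed schemes.

The analysis relies on exact position measurements and on intact channels without noise or delay. Persistent noise can keep the counters growing, and a version with dead zones would need a separate proof. We also make no claim that the polynomial bounds are optimal.

\begin{thebibliography}{99}
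\small

\bibitem[Aldana-L\'opez(2026)]{aldana26}
Aldana-L\'opez, R., 2026. Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems. arXiv:2609.12250.

\bibitem[Aldana-L\'opez et~al.(2025)]{aldana25}
Aldana-L\'opez, R., G\'omez-Guti\'errez, D., Usai, E., Haimovich, H., 2025. Exact leader estimation: a new approach for distributed differentiation. International Journal of Robust and Nonlinear Control, doi:10.1002/rnc.7901.

\bibitem[Cao and Ren(2012)]{cao}
Cao, Y., Ren, W., 2012. Distributed coordinated tracking with reduced interaction via a variable structure approach. IEEE Transactions on Automatic Control 57, 33--48.

\bibitem[Chen et~al.(2024)]{chen}
Chen, W., et al., 2024. Distributed finite-time differentiator for multi-agent systems under directed graph. arXiv:2402.16260.

\bibitem[Filippov(1988)]{filippov}
Filippov, A.F., 1988. Differential Equations with Discontinuous Righthand Sides. Kluwer.

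\bibitem[Fischer et~al.(1986)]{fischer}
Fischer, M.J., Lynch, N.A., Merritt, M., 1986. Easy impossibility proofs for distributed consensus problems. Distributed Computing 1, 26--39.

\bibitem[Fu and Barmish(1986)]{fu}
Fu, M., Barmish, B.R., 1986. Adaptive stabilization of linear systems via switching control. IEEE Transactions on Automatic Control 31, 1097--1103.

\bibitem[Gong et~al.(2024)]{gong}
Gong, X., Li, X., Shu, Z., 2024. Distributed Byzantine-resilient observer for high-order integrator multiagent systems on directed graphs: an edge-based approach. IEEE Transactions on Automatic Control 69, 3294--3300.

\bibitem[Hong et~al.(2008)]{hong}
Hong, Y., Chen, G., Bushnell, L., 2008. Distributed observers design for leader-following control of multi-agent networks. Automatica 44, 846--850.

\bibitem[Hua et~al.(2018)]{hua}
Hua, Y., Dong, X., Yu, B., Li, Q., Ren, Z., 2018. Distributed formation tracking for high-order multi-agent systems with a leader of unknown input and switching topologies via edge-based adaptive protocol. IEEE conference paper.

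\bibitem[LeBlanc et~al.(2013)]{leblanc}
LeBlanc, H.J., Zhang, H., Koutsoukos, X., Sundaram, S., 2013. Resilient asymptotic consensus in robust networks. IEEE Journal on Selected Areas in Communications 31, 766--781.

\bibitem[Levant(2003)]{levant03}
Levant, A., 2003. Higher-order sliding modes, differentiation and output-feedback control. International Journal of Control 76, 924--941.

\bibitem[Levant(2005)]{levant05}
Levant, A., 2005. Homogeneity approach to high-order sliding mode design. Automatica 41, 823--830.

\bibitem[Li et~al.(2013)]{li}
Li, Z., Liu, X., Ren, W., Xie, L., 2013. Distributed tracking control for linear multiagent systems with a leader of bounded unknown input. IEEE Transactions on Automatic Control 58, 518--523.

\bibitem[Mitra and Sundaram(2019)]{mitra}
Mitra, A., Sundaram, S., 2019. Byzantine-resilient distributed observers for LTI systems. Automatica 108, 108487.

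\bibitem[Nematollahi et~al.(2026)]{nema}
Nematollahi, M., Khorasani, K., Meskin, N., 2026. Resilient output containment under undisclosed leader dynamics and actuator attacks. arXiv:2606.27257.

\bibitem[Praly and Jiang(2004)]{praly}
Praly, L., Jiang, Z.-P., 2004. Linear output feedback with dynamic high gain for nonlinear systems. Systems \& Control Letters 53, 107--116.

\bibitem[Rezaee et~al.(2021)]{rezaee}
Rezaee, H., Parisini, T., Polycarpou, M.M., 2021. Resiliency in dynamic leader-follower multiagent systems. Automatica 125, 109384.

\bibitem[Tseng and Vaidya(2014)]{tseng}
Tseng, L., Vaidya, N., 2014. Iterative approximate consensus in the presence of Byzantine link failures. arXiv:1401.6615.

\bibitem[Usevitch and Panagou(2020)]{usevitch}
Usevitch, J., Panagou, D., 2020. Resilient finite-time consensus: a discontinuous systems perspective. arXiv:2002.00040.

\bibitem[Yan and Fang(2019)]{yanfang}
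Yan, C., Fang, H., 2019. Observer-based distributed leader-follower tracking control: a new perspective and results. arXiv:1904.00338.

\bibitem[Yan et~al.(2022)]{yan22}
Yan, C., et al., 2022. High-order leader-follower tracking control under limited information availability. arXiv:2207.05284.

\bibitem[Yuan and Ishii(2024)]{yuan}
Yuan, L., Ishii, H., 2024. Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays. arXiv:2411.09954.

\bibitem[Zhou et~al.(2008)]{zhou}
Zhou, B., Duan, G., Lin, Z., 2008. A parametric Lyapunov equation approach to the design of low gain feedback. IEEE Transactions on Automatic Control 53, 1548--1554.

\end{thebibliography}

\end{document}
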